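# Arbitrarily small safeguarded inertia can amplify perturbations exponentially: the sharp order of perturbation resilience of an inertial proximal gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pakkaranang, Kumam, Berinde and Suleiman studied the bounded perturbation resilience of an inertial viscosity proximal gradient algorithm, in which a safeguard cuts the momentum term to length $\tau_n$. We determine how far this resilience can be made quantitative. Let $\omega(\varepsilon)$ be the largest distance, over all convex problems and all iterations, between an exact run and a run with perturbations of total size $\varepsilon$. For a constant step size, viscosity weights $\alpha_n=(n+1)^{-q}$ with $0<q\le1$, and $\tau_{n+1}/\tau_n=1+O(1/n)$, we prove that
$$\omega(\varepsilon)\asymp\sup_{n\ge\log(1/\varepsilon)}\tau_n/\alpha_n\qquad(\varepsilon\to0).$$
The lower bound is attained in the plane, however small the positive cap on the inertia is. It persists when the safeguard is replaced by any nonconstant locally Lipschitz function of $\|x_n-x_{n-1}\|/\tau_n$ with values in a compact subset of $[0,1)$. Small inertia prescribed in advance gives $O(\varepsilon)$ instead. For $\alpha_n=1/(n+1)$ and $\tau_n=1/n^2$, the choice made in the signal recovery experiments of those authors, a single planar problem attains the order $1/\log(1/\varepsilon)$ for all small $\varepsilon$.

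**Keywords** Proximal gradient algorithm · Inertial safeguard · Viscosity method · Bounded perturbation resilience · Lower bound

**Mathematics Subject Classification** 47H09 · 49M37 · 65K10 · 90C25

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ denote the proper lower semicontinuous convex functions on $H$. We consider the composite problem
$$\min_{x\in H}\ \psi(x)+\varphi(x),\tag{1}$$
where $\psi,\varphi\in\Gamma_0(H)$ and $\psi$ has an $L$-Lipschitz gradient. For $0<\lambda<2/L$, its solutions are the fixed points of the nonexpansive operator $T=\mathbf{prox}_{\lambda\varphi}(I-\lambda\nabla\psi)$. To obtain strong convergence, Guo and Cui [2] combined $T$ with a contraction $f$, as in Moudafi's viscosity method [3]:
$$x_{n+1}=A_nx_n,\qquad A_n=\alpha_nf+(1-\alpha_n)T.\tag{2}$$

The superiorization methodology of Censor, Davidi and Herman [4] inserts summable perturbations $\beta_nv_n$ into such an iteration. It requires *bounded perturbation resilience*, meaning that the perturbed sequence still converges to a solution. For (2) there is also a quantitative statement. Each $A_n$ is nonexpansive, so perturbations of total size $\varepsilon$ never move an iterate by more than $\varepsilon$.

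Pakkaranang et al. [1] added inertia:
$$\theta_n=x_n+\zeta_n(x_n-x_{n-1}),\qquad x_{n+1}=A_n\theta_n.\tag{3}$$
Their theorems on strong convergence and resilience assume $\zeta_n\|x_n-x_{n-1}\|=o(\alpha_n)$, which is their condition (B3). Following [5], they enforce it by choosing $\tau_n=o(\alpha_n)$ and a cap $\bar\zeta<1$. The largest inertia that they then allow [1, Remark 3] is
$$\zeta_n=\min\Big\{\bar\zeta,\ \frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\}.\tag{4}$$
Their resilience theorem does not say how far the perturbed run can move from the exact one. Since (4) only reduces the momentum, one might expect a bound $O(\varepsilon)$, at least for small $\bar\zeta$.

The closest earlier results concern algorithmic stability with prescribed momentum. Chen, Jin and Yu [6] proved polynomial stability bounds for Nesterov's method on quadratics. Attia and Koren [7] showed that on general smooth convex functions this method, whose momentum coefficient tends to one, can separate nearby runs exponentially fast. Their objective depends on the size of the perturbation. Lei, Wang and Yuan [8] give positive stability results for stochastic momentum methods, and Vansover-Hager et al. [9] prove exponential sensitivity for mirror descent. None of these results addresses (4). Moreover, the instability in [7] needs large momentum: for small prescribed inertia, an argument in the style of Alvarez and Attouch [10] gives $O(\varepsilon)$ (Proposition 1).

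We show that the safeguard causes an instability of its own, which has no threshold in the size of the inertia. We work with a constant step size, $\alpha_n=(n+1)^{-q}$ where $0<q\le1$, and $\tau_{n+1}/\tau_n=1+O(1/n)$.

- For every $\bar\zeta\in(0,1)$, the worst deviation under (4), over all problems, has exact order $\sup_{n\ge\log(1/\varepsilon)}\tau_n/\alpha_n$. Hence the condition $\tau_n=o(\alpha_n)$ of [1] is necessary and sufficient for resilience that is uniform over all problems (Corollary 1).
- Smoothing the safeguard does not help. The lower bound holds whenever $\zeta_n\in[0,\bar\zeta]$ is a fixed nonconstant locally Lipschitz function of $\|x_n-x_{n-1}\|/\tau_n$ (Theorem 2).
- If $n^{1+q}\tau_n$ has a finite positive limit, as in the experiments of [1], one planar problem attains the bound for all small $\varepsilon$ (Theorem 3). Thus no Hölder estimate holds, even with a constant and an exponent that depend on the problem.

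In our example the viscosity term moves the iterates along one axis at a known pace, so that this coordinate serves as a clock. The objective pushes both runs sideways with the same, nearly constant, force. It also makes their speeds oscillate with slightly different amplitudes. Because the inertia depends on the speed, the runs respond differently to the common force and drift apart. Building a convex function around a reference run appears in [7], and a clock coordinate is used in [9].

Section 2 contains the lemmas, and Section 3 the main theorems with an application to inexact computation. Section 4 specializes them to the parameters of [1], and Section 5 concludes. Our proofs do not use the convergence theorems of [1].

## 2 Preliminaries

We write $e_1,e_2$ for the standard basis of $\mathbb R^2$ and $\iota_X$ for the indicator function of $X$. The notation $a\asymp b$ means $cb\le a\le Cb$ with positive constants $c,C$. We use the following standard facts [11].

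(P1) $p=\mathbf{prox}_{\lambda\varphi}(\theta)$ if and only if $\theta-p\in\partial(\lambda\varphi)(p)$.

(P2) $T$ is $\frac{2+\lambda L}{4}$-averaged.

(P3) A $\kappa$-averaged operator $A$ satisfies
$$\|Ax-Ay\|^2+\tfrac{1-\kappa}{\kappa}\|(I-A)x-(I-A)y\|^2\le\|x-y\|^2.$$

**Definition 1** An *inertial rule* is a locally Lipschitz function $h:(0,\infty)\to[0,\bar\zeta]$, where $\bar\zeta<1$. Its *momentum map* is $M(v)=h(\|v\|)v$, with $M(0)=0$. The rule is a *safeguard* if $h\not\equiv0$ and $s\mapsto sh(s)$ is bounded and Lipschitz.

Formula (4) corresponds to $h(s)=\min\{\bar\zeta,1/s\}$, and $h(s)=\bar\zeta/(1+s)$ is a smooth safeguard. Every safeguard is nonconstant.

**Lemma 1** *If $h$ is a safeguard, there is $\Lambda\ge1$, independent of $H$, such that $\|M(v)\|\le\Lambda$ for all $v$ and $M$ is $\Lambda$-Lipschitz.*

*Proof* Put $m(s)=sh(s)$, so that $\|M(v)\|=m(\|v\|)\le\|v\|$ and $M$ is bounded. For $\|v\|\ge\|w\|>0$,
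$$M(v)-M(w)=\big(m(\|v\|)-m(\|w\|)\big)\frac v{\|v\|}+h(\|w\|)\Big(\frac{\|w\|}{\|v\|}v-w\Big).$$
The last bracket has norm at most $\|v-w\|$, because projection onto the ball of radius $\|w\|$ is nonexpansive. □

The next lemma fits one convex function to several trajectories. It uses the classical construction of a convex function as a supremum of affine functions [12].

**Lemma 2** *Let $\mathcal I$ be an interval of integers, $S\subset\mathcal I$, $r>0$ and $\tau_k>0$. Put*
$$\ell(m,n)=\sum_{\min\{m,n\}\le k<\max\{m,n\}}\tau_k .$$
*Let $p_n,g_n\in\mathbb R^2$ for $n\in\mathcal I$, and $D_n,E_n\in\mathbb R^2$ for $n\in S$. Suppose that:*

*(i) $\langle g_{j+1}-g_j,\,p_{k+1}-p_k\rangle\ge r\tau_j\tau_k$ whenever $j,j+1,k,k+1\in\mathcal I$;*

*(ii) $\langle D_n,E_n\rangle\ge0$ for $n\in S$;*

*(iii) for $m\ne n$ in $\mathcal I$, each of the numbers*
$$\|E_m\|\,\|p_n-p_m\|,\qquad\|E_m\|\,\|D_n-D_m\|,\qquad|\langle g_n-g_m,D_n\rangle|$$
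*is at most $r\ell(m,n)^2/6$ whenever it is defined.*

*Then some $F\in\Gamma_0(\mathbb R^2)$ satisfies $g_n\in\partial F(p_n)$ for $n\in\mathcal I$ and $g_n+E_n\in\partial F(p_n+D_n)$ for $n\in S$.*

*Proof* Choose numbers $c_n$ with $c_{n+1}-c_n=\frac12\langle g_n+g_{n+1},p_{n+1}-p_n\rangle$. Put $\tilde p_m=p_m+D_m$ and
$$F_m(x)=c_m+\langle g_m,x-p_m\rangle\ \ (m\in\mathcal I),\qquad\tilde F_m(x)=F_m(x)+\langle E_m,x-\tilde p_m\rangle\ \ (m\in S).$$
Let $F$ be the supremum of all these affine functions. For $m<n$, condition (i) gives
$$F_n(p_n)-F_m(p_n)=\sum_{k=m}^{n-1}\Big\langle\sum_{j=m}^{k-1}(g_{j+1}-g_j)+\tfrac12(g_{k+1}-g_k),\ p_{k+1}-p_k\Big\rangle\ge\frac r2\ell(m,n)^2 .$$
For $m>n$ the same bound holds, with the sums taken over $n\le k<m$ and $k<j<m$.

By (ii), $\tilde F_m(p_n)-F_m(p_n)\le\|E_m\|\|p_n-p_m\|$, also when $m=n$. Hence (iii) gives $F(p_n)=F_n(p_n)$.

Now let $n\in S$ and $m\ne n$. We have $\tilde F_n(\tilde p_n)=F_n(\tilde p_n)$, and (iii) gives
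$$F_n(\tilde p_n)-F_m(\tilde p_n)\ge\frac r3\ell(m,n)^2,\qquad\tilde F_m(\tilde p_n)-F_m(\tilde p_n)\le\frac r3\ell(m,n)^2\quad(m\in S).$$
Thus $F(\tilde p_n)=\tilde F_n(\tilde p_n)$. So $F$ is proper, and the slopes of these touching affine minorants are subgradients. □

The following lemma is the only place where the lower bound uses that $h$ is nonconstant.

**Lemma 3** *Let $h$ be a nonconstant inertial rule. There is a compact interval $J\subset(0,\infty)$ such that, for every $\mu>0$, there are $s\in J$, $\xi\in\mathbb R$ and $V_0,V_1,U\in\mathbb R^2$ with the following properties for $i=0,1$:*

*(a) $\|V_i-se_2\|\le\mu^2$, and $M$ is differentiable at $V_i$;*

*(b) $\langle M(V_i)-V_{1-i},e_1\rangle=\xi$;*

*(c) the vectors $W_i=e_1+2(-1)^iU$ satisfy $\langle M'(V_i)W_i-W_{1-i},e_1\rangle=1$.*

*Proof* The function $k=1/(1+h)$ is bounded and nonconstant, so it fails to be affine on some compact interval $J$. It is Lipschitz on $J$. Hence there are points of differentiability $s_0,s_1\in J$ with
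$$|s_0-s_1|\le\mu^2/2,\qquad k'(s_0)\ne k'(s_1),$$
since otherwise $k'$ would be constant almost everywhere on $J$. Put $s=s_0$ and $k_i=k(s_i)$. For small $t>0$ let
$$V_i=\Big(tk_i,\ \sqrt{s_i^2-t^2k_i^2}\Big).$$
Then $\|V_i\|=s_i$ and (a) holds. Since $h(s_i)k_i=1-k_i$, property (b) holds with $\xi=t(1-k_0-k_1)$.

Let $(a_i,b_i)$ be the first row of $M'(V_i)=h(s_i)I+h'(s_i)V_iV_i^{\mathsf T}/s_i$. As $t\to0$, we have $1+a_i\to1/k_i$ and $b_i/t\to-k'(s_i)/k_i$. Property (c) is the linear system
$$2(-1)^i\big[(1+a_i)U_1+b_iU_2\big]=2-a_i\qquad(i=0,1)$$
for $U=(U_1,U_2)$. It is solvable for small $t$, because
$$\frac{(1+a_1)b_0-(1+a_0)b_1}{t}\longrightarrow\frac{k'(s_1)-k'(s_0)}{k_0k_1}\ne0.\qquad\square$$

## 3 Main results

**Assumption 1** (Parameters) We fix $L>0$, $\lambda\in(0,2/L)$, $\rho\in(0,1)$, an inertial rule $h$, and sequences satisfying:

(i) $\alpha_n=(n+1)^{-q}$ with $0<q\le1$;

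(ii) $\tau_n>0$ and $\tau_{n+1}/\tau_n=1+O(1/n)$.

**Assumption 2** (Problems) A *problem* consists of a Hilbert space $H$, functions $\psi,\varphi$ as in (1) whose sum has a minimizer, a $\rho$-contraction $f:H\to H$, and starting points $x_0,x_1\in H$.

Both assumptions are in force throughout. Constants in the statements depend only on the parameters, and $A_n$ is given by (2).

> **Algorithm 3.1** (Exact run) For $n\ge1$, compute
> $$\theta_n=x_n+\tau_nM\Big(\frac{x_n-x_{n-1}}{\tau_n}\Big),\qquad x_{n+1}=A_n\theta_n .$$

> **Algorithm 3.2** (Perturbed run) Put $y_0=x_0$ and $y_1=x_1$. For $n\ge1$, given $\beta_n\ge0$ and $\|v_n\|\le1$, compute
> $$\theta_n'=y_n+\tau_nM\Big(\frac{y_n-y_{n-1}}{\tau_n}\Big),\qquad y_{n+1}=A_n(\theta'_n+\beta_nv_n).$$

These are the error-free and the superiorized iterations of [1], with the inertia of each run given by the rule $h$.

**Definition 2** The *modulus of perturbation resilience* $\omega(\varepsilon)$ is the supremum of $\|x_n-y_n\|$ over all problems, all $n$, and all perturbations with $\sum_k\beta_k\le\varepsilon$.

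Put
$$Q(t)=\sup_{n\ge t}\frac{\tau_n}{\alpha_n}\in(0,\infty].$$
By Assumption 1 there is $K$ with $(m/n)^K\le\tau_n/\tau_m\le(n/m)^K$ for $m\le n$. Consequently
$$Q(2t)\le Q(t)\le2^KQ(2t),\qquad Q(t)\ge\tau_1(2t)^{-K}\qquad(t\ge1).\tag{5}$$

**Theorem 1** *If $h$ is a safeguard, then $\omega(\varepsilon)\le C\,Q(\log(1/\varepsilon))$ for all small $\varepsilon$.*

*Proof* Put $\delta_n=\|x_n-y_n\|$. The operator $A_n$ is Lipschitz with constant $1-(1-\rho)\alpha_n$, so Lemma 1 gives
$$\delta_{n+1}\le(1-(1-\rho)\alpha_n)\delta_n+\Lambda\min\{\delta_n+\delta_{n-1},\,2\tau_n\}+\beta_n .$$
The first entry of the minimum yields $\delta_n\le(1+2\Lambda)^n\varepsilon$. Thus $\delta_n\le\sqrt\varepsilon$ for
$$n\le m:=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(1+2\Lambda)}\Big\rfloor .$$
For $n\ge m$, the second entry yields $\delta_{n+1}\le\max\{\delta_n,\,2\Lambda Q(m)/(1-\rho)\}+\beta_n$. Therefore
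$$\sup_n\delta_n\le\sqrt\varepsilon+\varepsilon+\frac{2\Lambda}{1-\rho}Q(m),$$
and (5) finishes the proof. □

This proof allows exponential growth at first, and afterwards lets every momentum term act as an error. The next two theorems show that both losses occur.

**Theorem 2** *Let $h$ be any nonconstant inertial rule. There are $c,C>0$ such that, for every large $N$, some problem in $\mathbb R^2$ and some perturbation with at most two nonzero terms satisfy*
$$\sum_n\beta_n\le e^{-cN},\qquad\max_{N\le n\le2N}\|x_n-y_n\|\ge c\,\frac{\tau_N}{\alpha_N}.$$
*In this problem $\psi=0$ and $f$ is constant. The starting points, the value of $f$ and the domain of $\varphi$ lie in the ball of radius $CN^{1+q}\tau_N$ about the origin.*

**Theorem 3** *Let $h$ be any nonconstant inertial rule, and suppose that $n^{1+q}\tau_n$ has a finite positive limit. Then there is one problem in $\mathbb R^2$, with $\psi=0$ and constant $f$, having the following properties.*

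*(i) The exact run converges to a solution at rate $O(n^{-q})$.*

*(ii) For every small $\varepsilon$, some perturbation with at most two nonzero terms and $\sum_n\beta_n\le\varepsilon$ gives*
$$\|x_n-y_n\|\ge\frac c{\log(1/\varepsilon)}\quad\text{at an index }n\asymp\log(1/\varepsilon).$$

*Proof of Theorems 2 and 3* We prescribe the runs first and then obtain $\varphi$ from Lemma 2.

**Step 1: We fix the constants and the index sets.** We choose a small $\mu\in(0,\frac12)$, then a small $\nu\in(0,\mu^2]$, and then a large $N$. Take $s,\xi,V_i,U,W_i$ from Lemma 3, and read the indices of $V_n$ and $W_n$ modulo 2.

In Steps 1–6, constants implied by $O(\cdot)$ depend only on the parameters. Constants $C$ may also depend on $\mu$ and on the vectors from Lemma 3. Neither kind depends on $\nu$, on $N$ or on a running index. All estimates are asserted for $N$ large in terms of $\mu$ and $\nu$.

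For $j\ge0$ put
$$N_j=4^jN,\qquad m_j=N_j+\lfloor\nu N_j\rfloor,\qquad N_j'=m_j+\lfloor\nu/\alpha_{N_j}\rfloor,$$
and define the *window* $S_j=\{N_j+2,\dots,N_j'\}$. Then $N_j'\le(1+3\nu)N_j$ and $N_j'+1\le2N_j$.

- For Theorem 2, let $\mathcal I=\{N,\dots,N_0'\}$ and $S=S_0$. Only $j=0$ is used.
- For Theorem 3, let $\mathcal I=\{N,N+1,\dots\}$ and $S=\bigcup_jS_j$.

In both cases
$$n^{1+q}\tau_n=N^{1+q}\tau_N\,(1+O(\mu^2))\qquad(n\in\mathcal I).\tag{6}$$
In the first case this follows from $n/N\le1+3\mu^2$, and in the second from the existence of the limit. Let $\ell$ be as in Lemma 2. For small $\mu$, (6) gives
$$\tau_n\le2\tau_m\le2\ell(m,n),\qquad\frac{\tau_n}{\alpha_n}=O\Big(\frac{\tau_m}{\alpha_m}\Big)\qquad(m<n\text{ in }\mathcal I).\tag{7}$$
It also gives $\sum_{k\in\mathcal I,\,k\ge n}\tau_k=O(n\tau_n)$, and $\tau_n\asymp\tau_{N_j}$ for $n\in\mathcal I\cap[N_j,4N_j]$.

**Step 2: We define the exact run and verify condition (i) of Lemma 2.** Put $u=(u_1,-R)$, where
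$$R=\frac{s-\mu}{q}N^{1+q}\tau_N,\qquad u_1=\frac1{1-\alpha_N}\sum_{k\in\mathcal I,\,k>N}\tau_{k+1}\langle V_{k+1},e_1\rangle .$$
Then $u_1=O(N\tau_N)$, so $u/R=-e_2+O(N^{-q})$. Define
$$x_0=2u,\qquad x_n=n^{-q}u\quad(1\le n\le N+1),\qquad x_{n+1}=x_n+\tau_{n+1}V_{n+1}\quad(n\in\mathcal I,\ n>N).$$
Let $\theta_n$ be the extrapolated point of this sequence, as in Algorithm 3.1. For $n\in\mathcal I$ put
$$p_n=\frac{x_{n+1}-\alpha_nu}{1-\alpha_n},\qquad g_n=\theta_n-p_n .$$
Note that $p_N=0$. By (6),
$$(\alpha_{n+1}-\alpha_n)u=\tau_n\big((s-\mu)e_2+O(\mu^2)\big)\qquad(n\in\mathcal I).\tag{8}$$
The right side of (8) at $n=N$ also describes $x_N-x_{N-1}$ and $x_{N+1}-x_N$. Together with Lemma 3(a), this gives $(x_n-x_{n-1})/\tau_n=se_2+O(\mu)$ for all $n\in\mathcal I$. Since $M$ is Lipschitz on a fixed neighbourhood of $Je_2$, we obtain, for $n,n+1\in\mathcal I$,
$$\theta_{n+1}-\theta_n=\tau_n(se_2+O(\mu)).$$
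By (8) and Lemma 3(a),
$$(1-\alpha_{n+1})p_{n+1}-(1-\alpha_n)p_n=\tau_{n+2}V_{n+2}-(\alpha_{n+1}-\alpha_n)u=\tau_n(\mu e_2+O(\mu^2)).$$
Summation gives $p_n=O(N\tau_N)$, and then $(\alpha_n-\alpha_{n+1})p_n=O(N^{-q}\tau_n)$ by (6). It follows that
$$p_{n+1}-p_n=\tau_n(\mu e_2+O(\mu^2)),\qquad g_{n+1}-g_n=\tau_n(se_2+O(\mu)).\tag{9}$$
Recall that $s\ge\min J$. We now fix $\mu$ so small that (9) implies condition (i) of Lemma 2 with $r=s\mu/2$, and also
$$\langle p_n,u/R\rangle\le-\frac\mu2\,\ell(N,n)\qquad(n\in\mathcal I).\tag{10}$$

**Step 3: We show that**
$$\langle g_{n+1}-g_n,e_1\rangle=O(\alpha_n\tau_n)\qquad(n,n+1\in\mathcal I,\ n\ge N+2).\tag{11}$$
Write $\bar\alpha_n=\alpha_n/(1-\alpha_n)$. For $n\ge N+2$ in $\mathcal I$,
$$g_n=\tau_nM(V_n)-\tau_{n+1}V_{n+1}+\bar\alpha_n(u-x_{n+1}).$$
By Lemma 3(b) and the choice of $u_1$,
$$\langle g_n,e_1\rangle=\xi\tau_n+(\tau_n-\tau_{n+1})\langle V_{n+1},e_1\rangle+\bar\alpha_n\sum_{k\in\mathcal I,\,k>n}\tau_{k+1}\langle V_{k+1},e_1\rangle .$$
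When $n$ increases by one, the first two terms change by $O(\tau_n/n)$. The sum is $O(n\tau_n)$ and changes by $O(\tau_n)$, while $\bar\alpha_n$ changes by $O(\alpha_n/n)$. Since $1/n\le2\alpha_n$, (11) follows.

**Step 4: We define the displacements and verify condition (ii).** Fix a window $S_j$ and put
$$\delta_n=\tau_{N_j}\cdot\begin{cases}(1+\nu)^{n-m_j},&n\le m_j,\\1+\nu(n-m_j),&n\ge m_j,\end{cases}\qquad\eta_n=\delta_n-\delta_{n-1},\qquad d_n=\delta_ne_1+(-1)^n\eta_nU .$$
Directly from the definitions,
$$\eta_n\le\nu\min\{\tau_{N_j},\delta_n\},\qquad1\le\frac{\eta_{n+1}}{\eta_n}\le1+\nu,\qquad\|d_n-d_{n-1}-\eta_nW_n\|\le C\nu\eta_n .\tag{12}$$
The ratio $\delta_{n+1}/\eta_n$ equals $(1+\nu)^2/\nu$ for $n\le m_j$. It is at most $1/\nu+1+\nu/\alpha_{N_j}$ for $m_j<n\le N_j'$. Hence, for large $N$,
$$\alpha_n\delta_{n+1}\le2\nu\eta_n\qquad(n\in S_j).\tag{13}$$
For large $N$ we also have $\delta_{N_j}\le\nu\tau_{N_j}$. Therefore
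$$\delta_{n+1}\le\nu\tau_{N_j}(n+2-N_j)\le C\nu\,\ell(N_j+1,n)\qquad(n\in S_j).\tag{14}$$

For $n\in S_j$, the extrapolated point of the sequence $\{x_n+d_n\}$ is
$$\tilde\theta_n=x_n+d_n+\tau_nM\Big(V_n+\frac{d_n-d_{n-1}}{\tau_n}\Big).$$
Put $D_n=d_{n+1}/(1-\alpha_n)$ and $E_n=\tilde\theta_n-\theta_n-D_n$. Then
$$E_n=\tau_n\Big[M\Big(V_n+\frac{d_n-d_{n-1}}{\tau_n}\Big)-M(V_n)\Big]-(d_{n+1}-d_n)-\bar\alpha_nd_{n+1}.$$
Here $\|d_n-d_{n-1}\|/\tau_n\le C\nu$, and $M$ is differentiable at $V_0$ and $V_1$. So (12) and (13) give
$$\big\|E_n-\eta_n\big(M'(V_n)W_n-W_{n+1}\big)\big\|\le\chi(\nu)\,\eta_n,$$
where $\chi(\nu)\to0$ as $\nu\to0$, and $\chi$ does not depend on $N$, $j$ or $n$. For small $\nu$, Lemma 3(c) yields
$$\|E_n\|\le C\eta_n\le C\nu\tau_n,\qquad\langle E_n,e_1\rangle\ge\eta_n/2 .\tag{15}$$
Consequently, for small $\nu$,
$$(1-\alpha_n)\langle D_n,E_n\rangle\ge\tfrac12\delta_{n+1}\eta_n-C\eta_{n+1}\eta_n\ge(\tfrac12-C\nu)\,\delta_{n+1}\eta_n\ge0 .$$

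**Step 5: We verify condition (iii).** Let $m\ne n$ and write $\ell=\ell(m,n)$. We show that each of the three numbers in (iii) is at most $C\nu\ell^2$. This suffices, because $\nu$ is chosen after $r$.

By (7), (9) and (15), we have $\|E_m\|\le C\nu\ell$ and $\|p_n-p_m\|\le C\ell$. This bounds the first number.

For the second number it is enough to show $\|D_n-D_m\|\le C\nu\ell$ for $m,n\in S$, and we may assume $m<n$. Inside one window, (12) and (13) give
$$\|D_{k+1}-D_k\|\le C\|d_{k+2}-d_{k+1}\|+C\alpha_k\|d_{k+1}\|\le C\nu\tau_k,$$
and we sum over $k$. If $m\in S_i$ and $n\in S_j$ with $i<j$, then
$$\ell(N_j+1,n)\le\ell,\qquad\ell(N_i+1,m)\le C\ell(2N_i,4N_i)\le C\ell .$$
In this case (14) gives $\|D_m\|+\|D_n\|\le C\nu\ell$.

For the third number, let $n\in S_j$ and $m\in\mathcal I$. By (9), the part of $D_n$ along $U$ contributes at most $C\eta_{n+1}\ell\le C\nu\ell^2$. The remaining part contributes at most
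$$2\sum_k\delta_{n+1}\,|\langle g_{k+1}-g_k,e_1\rangle|,$$
where $k$ runs over the indices in the sum defining $\ell$. By (13), $\delta_{n+1}\le C\nu\tau_n/\alpha_n$. Using $\alpha_k\le\alpha_n$ when $k\ge n$, and (7) when $k<n$, we get
$$\alpha_k\delta_{n+1}\le C\nu\max\{\tau_k,\tau_n\}\le C\nu\ell .$$
By (11), the terms with $k\ge N+2$ therefore sum to at most $C\nu\ell^2$. The terms with $k\in\{N,N+1\}$ occur only if $m\le N+1$. Then $\delta_{n+1}\le C\nu\ell$ by (14), and by (9) these terms are also at most $C\nu\ell^2$.

**Step 6: We construct the problem.** Let $F$ be given by Lemma 2, and put
$$X=\{x\in\mathbb R^2:\ \langle x,u\rangle\le0,\ \|x\|\le R\},\qquad\varphi=\lambda^{-1}F+\iota_X,\qquad\psi=0,\qquad f\equiv u .$$
By (14), $\|D_n\|\le C\nu\ell(N,n)$. So (10) shows that, for small $\nu$, all points $p_n$ and $p_n+D_n$ satisfy $\langle x,u\rangle\le0$. Their norms are at most $CN\tau_N\le R$, so they lie in $X$. Thus $\varphi\in\Gamma_0(\mathbb R^2)$, and $\varphi$ has a minimizer because $X$ is compact.

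We have $\theta_n=p_n+g_n$ and $\tilde\theta_n=(p_n+D_n)+(g_n+E_n)$. Hence (P1) gives
$$A_n\theta_n=x_{n+1}\quad(n\in\mathcal I),\qquad A_n\tilde\theta_n=x_{n+1}+d_{n+1}\quad(n\in S).\tag{16}$$

It remains to check the steps $n<N$. For $n\le N$ we have $\theta_n=w_nu$, where $w_1\ge1-\bar\zeta$ and, for $n\ge2$,
$$n^{-q}\ \ge\ w_n\ \ge\ n^{-q}-\bar\zeta\big((n-1)^{-q}-n^{-q}\big).$$
The last expression is positive and independent of $N$. Since $\bar\zeta<1$, it is at least $(n+1)^{-q}$ for all large $n$. Therefore, for large $N$, we have $w_n\ge N^{-q}\ge w_N$ for every $n<N$.

Now $\theta_N=g_N\in\partial F(0)$, and $u$ is an outer normal to $X$ at $0$. So
$$\theta_n=g_N+(w_n-w_N)u\in\partial(\lambda\varphi)(0)\qquad(n<N).$$
By (P1), $A_n\theta_n=\alpha_nu=x_{n+1}$. The prescribed points $x_n$ are thus the iterates of the exact run.

**Step 7: We choose the perturbations and conclude.** Fix a window $S_j$. At the two steps $n=N_j+2$ and $n=N_j+3$, choose $\beta_nv_n=\tilde\theta_n-\theta_n'$ with $\beta_n=\|\tilde\theta_n-\theta'_n\|$. At all other steps take $\beta_n=0$.

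By (16), these two steps produce two consecutive iterates of the form $x_n+d_n$. After that, $\theta_n'=\tilde\theta_n$ for the rest of the window. Hence
$$y_{n+1}=x_{n+1}+d_{n+1}\qquad(n\in S_j).$$
Since $M$ is Lipschitz near $V_0$ and $V_1$, and $\tau_n$ grows at most polynomially,
$$\sum_n\beta_n\le C\delta_{N_j+3}\le C\tau_{N_j}(1+\nu)^{4-\nu N_j}\le e^{-cN_j},$$
where $c>0$ depends on $\nu$. We may assume $\nu\|U\|\le\frac12$. At $n=N_j'+1\in[N_j,2N_j]$ we then have
$$\|x_n-y_n\|\ge\frac{\delta_n}2\ge\frac{\nu^2}2\,\frac{\tau_{N_j}}{\alpha_{N_j}} .$$
Taking $j=0$ proves Theorem 2, because all the data lie in the ball of radius $4R$.

For Theorem 3, fix one large $N$. The problem does not depend on $j$. Since $\|x_{n+1}-x_n\|=O(n^{-1-q})$, the exact run converges at rate $O(n^{-q})$. Passing to the limit in $x_{n+1}=A_n\theta_n$ shows that its limit is a fixed point of $T$, which proves (i). For small $\varepsilon$, take the least $j$ with $e^{-cN_j}\le\varepsilon$. Then $N_j\asymp\log(1/\varepsilon)$ and $\tau_{N_j}/\alpha_{N_j}\asymp1/N_j$, which proves (ii). □

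**Corollary 1** *For every safeguard, and in particular for (4) with any $\bar\zeta\in(0,1)$,*
$$\omega(\varepsilon)\asymp\sup_{n\ge\log(1/\varepsilon)}\frac{\tau_n}{\alpha_n}\qquad(\varepsilon\to0),$$
*where both sides may be infinite. Hence $\omega(\varepsilon)\to0$ if and only if $\tau_n=o(\alpha_n)$.*

*If $\tau_n=n^{-p}$ with $p>q$, then $\omega(\varepsilon)\asymp(\log(1/\varepsilon))^{q-p}$. For $p\ge1+q$, this order is attained by planar problems whose data, in the sense of Theorem 2, lie in a ball independent of $\varepsilon$.*

*Proof* Theorem 2 applies to every large $N\ge c^{-1}\log(1/\varepsilon)$. So $\omega(\varepsilon)\ge c\,Q(c^{-1}\log(1/\varepsilon))$ for small $\varepsilon$. Combine this with (5) and Theorem 1. For the last claim, take $N=\lceil c^{-1}\log(1/\varepsilon)\rceil$ and note that $N^{1+q}\tau_N\le1$. □

For comparison, the next proposition shows that, when the cap is small, the instability needs both the dependence of $\zeta_n$ on the iterates and a second dimension. Its proof applies the technique of [10] to the difference of two runs.

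**Proposition 1** *Let $0<\bar\zeta<(2-\lambda L)/(6+\lambda L)$. Then $\sup_n\|x_n-y_n\|\le C\sum_n\beta_n$ in each of the following cases:*

*(a) the rule $h$ is replaced by one prescribed sequence $\zeta_n\in[0,\bar\zeta]$, used in both runs;*

*(b) $H=\mathbb R$ and the inertia is given by (4).*

*Proof* Put $\sigma=2\bar\zeta/(1-\bar\zeta)$, so that $\sigma<(2-\lambda L)/(2+\lambda L)<1$. By (P2), $A_n$ is averaged with a constant that tends to $(2+\lambda L)/4$. So (P3) holds for $A_n$ with coefficient $\sigma$ for all $n\ge n_0$, where $n_0$ depends only on the parameters.

Consider two runs that are unperturbed from step $m\ge n_0$ on. Let $d_n$ be their difference and $\Delta_n=d_n-d_{n-1}$. In both cases their extrapolated points differ by $d_n+z_n\Delta_n$ with $z_n\in[0,\bar\zeta]$. In case (b) this holds because $M$ is nondecreasing and $\bar\zeta$-Lipschitz. For $n\ge m$, (P3) gives
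$$\|d_{n+1}\|^2+\sigma\|\Delta_{n+1}-z_n\Delta_n\|^2\le(1+z_n)\|d_n\|^2-z_n\|d_{n-1}\|^2+z_n(1+z_n)\|\Delta_n\|^2 .$$
Put $b_n=\|d_n\|^2-\|d_{n-1}\|^2+2\|\Delta_n\|^2$ and $b_n^+=\max\{b_n,0\}$. The inequality $\|a-zb\|^2\ge(1-z)\|a\|^2-z(1-z)\|b\|^2$ gives
$$b_{n+1}\le z_nb_n+\big(2-\sigma(1-z_n)\big)\|\Delta_{n+1}\|^2 .$$
Hence $b_{n+1}^+\le\bar\zeta b_n^++2(1-\bar\zeta)\|\Delta_{n+1}\|^2$, and summation yields
$$\|d_n\|^2-\|d_m\|^2=\sum_{k=m+1}^n\big(b_k-2\|\Delta_k\|^2\big)\le\frac{\bar\zeta}{1-\bar\zeta}\,b_m^+ .$$
The steps before $n_0$ enlarge differences by a bounded factor. So, if $y^{(k)}$ is the run that receives only the first $k$ perturbations, then $\sup_n\|y_n^{(k)}-y_n^{(k-1)}\|\le C\beta_k$. Now sum over $k$. □

**Remark 1** If $\lambda L\ge1$, the examples can be made smooth and unconstrained. Replace the pair $(0,\varphi)$ by $(\psi,0)$, where $\psi$ is the Moreau envelope of $\varphi$ with parameter $\lambda$. Then $\nabla\psi$ is $L$-Lipschitz and $T$ is unchanged.

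**Remark 2** One may require $L$ to be the smallest Lipschitz constant of $\nabla\psi$. To meet this requirement, add a third coordinate $z$ to the examples and take $\psi=Lz^2/2$. Both runs stay in the plane $z=0$.

### 3.1 Application to inexact computation

The paper [1] also considers outer errors, that is, $y_{n+1}=A_n\theta_n'+\epsilon_n$ with $\sum_n\|\epsilon_n\|\le\varepsilon$. Theorem 1 holds in this model with the same proof. Theorems 2 and 3 hold as well, because an inner perturbation equals the outer error $\epsilon_n=A_n(\theta_n'+\beta_nv_n)-A_n\theta_n'$, whose norm is at most $\beta_n$.

Suppose that the computed iterates must stay within a small distance $\eta$ of the exact ones on every problem. Without inertia, the error budget $\varepsilon=\eta$ suffices. With a safeguard and $\tau_n=n^{-p}$, $p>q$, Corollary 1 shows that the largest admissible budget satisfies
$$\log(1/\varepsilon)\asymp\eta^{-1/(p-q)}.$$

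## 4 The parameters of the signal recovery experiments

The experiments in [1] use $\alpha_n=1/(n+1)$, $\lambda=0.3/L$, $\tau_n=1/n^2$, $\bar\zeta=1/2$ and a contraction with $\rho=1/2$. Thus $q=1$ and $n^{1+q}\tau_n=1$, so Theorem 3 applies. The bound in Proposition 1 is $17/63>1/4$. With these values of $\alpha_n$, $\lambda$ and $\tau_n$, our results give the following comparison.

| Inertia | Space | Worst deviation for total perturbation $\varepsilon$ |
|---|---|---|
| None, as in [2] | any $H$ | at most $\varepsilon$ |
| Any prescribed $\zeta_n\in[0,1/4]$ | any $H$ | $O(\varepsilon)$ |
| Safeguard (4) with $\bar\zeta\le1/4$ | $\mathbb R$ | $O(\varepsilon)$ |
| Safeguard (4) with any $\bar\zeta\in(0,1)$ | $\mathbb R^2$ | $\asymp1/\log(1/\varepsilon)$, attained on one problem |

On the problem of Theorem 3, the exact iterate $x_n$ is at distance $O(1/n)$ from its limit. For arbitrarily large $n$, a perturbation of total size $e^{-cn}$ moves this iterate by at least $c/n$. An exponentially small perturbation therefore changes the iterate by a fixed fraction of its whole remaining error.

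These are worst-case statements about the class (1). The example is not a LASSO instance, and its perturbations are chosen adversarially.

## 5 Conclusions

For a constant step size, power-law viscosity weights and $\tau_{n+1}/\tau_n=1+O(1/n)$, the modulus of perturbation resilience of the safeguarded algorithm has the order of $\sup_{n\ge\log(1/\varepsilon)}\tau_n/\alpha_n$. In this setting, the resilience theorem of [1] cannot be improved to a Lipschitz or Hölder estimate by lowering the cap or by smoothing the safeguard, whereas small prescribed inertia does give a Lipschitz estimate.

Two questions remain open. When $n^{1+q}\tau_n\to\infty$, our examples grow with $N$, and we do not know the sharp order for problems with bounded data. We also do not know whether a safeguard with an arbitrarily small cap can cause the same instability on the LASSO.
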